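\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\sT}{{\sf T}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
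\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title{Sharp Limits of Automatic Feature Aggregation\\ in Regression with Rare Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-sparse models, in which $k$ of the $p$ regression coefficients are nonzero and these take only $d$ magnitudes, were proposed as a way of using rare features without knowing which of them belong together. We determine how far this prior can lower the worst-case prediction risk. Let $H=\log(\binom pk(2d)^k)$. On every identifiable integer design whose squared column norms are at most $m$, every estimator has risk at least $(2-o(1))\sigma^2H/\log(d^2m)$ as $m\to\infty$. No condition on eigenvalues or on the sample size is needed. We construct binary designs that attain this bound, constant included, whenever $m\le k$ and both $d$ and $\log(ep/k)$ are $m^{o(1)}$. For fixed $d$, the largest possible gain over plain sparsity is therefore of order $\log m$, and for $k=p$ it is $(1+o(1))\log m/(2\log 2d)$. Symmetric convex regularization, which includes the doubly-sparse norms, does not obtain this gain. On every real design and with any tuning, such an estimator is at best within a constant of best subset selection, provided that it is consistent in the limit of strong signals. The proviso is unnecessary for designs of full column rank.
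\end{abstract}

\tableofcontents

\section{Introduction}
In text, microbiome and genetic data, most features are counts that vanish in nearly every sample. The coefficient of one such feature is hard to estimate, but features that share a coefficient can be added up into a single, more frequent one. \citet{yan2018rare} showed the value of this aggregation when a tree of similarities between the features is available. \citet{jalali2019new} proposed to dispense with the tree. Building on \citep{jalali2013convex}, they assume only that the coefficient vector has at most $k$ nonzero entries with at most $d$ magnitudes, and let the estimator find the groups.

To be specific, suppose that we observe $y=X\beta^\star+\epsilon$ with a known $X\in\reals^{n\times p}$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, and write $\Sc_{k,d}$ for the set of these \emph{doubly-sparse} vectors. The estimator of \citep{jalali2019new} is
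\begin{align}\label{eq:ds}
\hbeta\in\Argmin_\beta~\frac1{2n}\norm{y-X\beta}_2^2+\lambda\norm{\beta}_{k\square d},
\end{align}
where the unit ball of $\norm{\cdot}_{k\square d}$ is the convex hull of the Euclidean unit vectors in $\Sc_{k,d}$. Their Theorem~8.1 bounds its prediction error on an arbitrary fixed design, in terms of the complexity $k\log(2epd/k)$ and of measures of column aggregation. Their Section~8.2 exhibits regimes in which this bound is much smaller than a corresponding bound for the Lasso.

A comparison of two upper bounds leaves open how much is really gained. If the support, groups and signs were known, the risk $\E\norm{X(\hbeta-\beta^\star)}_2^2$ could be made at most $\sigma^2d$. Sparsity alone gives order $\sigma^2k\log(ep/k)$. It is natural to hope that a better analysis, a better penalty or a favorable design would close much of this gap. The known minimax lower bounds \citep{raskutti2011minimax,rigollet2011exponential,bellec2018slope} do not exclude this. They deteriorate with the sparse condition number of $X$, and bad conditioning is the very difficulty that rare features present.

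In this work we bound the possible gain over all designs with rare features, and we show that the bound is attained. The relevant parameter turns out to be the frequency of the features. If each binary feature occurs in at most $m$ samples, automatic aggregation saves at most a factor of order $\log m$. In particular, the rarer the features are, the less it can help.

\subsection{Summary of Technical Contributions}
Let $H=\log(\binom pk(2d)^k)$, which is at most the complexity $k\log(2epd/k)$ above. The first two results concern arbitrary estimators.
\begin{enumerate}
\item We prove a non-asymptotic lower bound for all integer designs with squared column norms at most $m$ (Theorem~\ref{thm:lower}). Its leading term is $2\sigma^2H/\log(d^2m)$ when the model is identifiable. Otherwise, the rank of $X$ takes the place of $p$.
\item We construct binary designs on which the minimax risk over $\Sc_{k,d}$ is $(2+o(1))\sigma^2H/\log m$ (Theorem~\ref{thm:upper}). The $d$ magnitudes are unknown real numbers and are not assumed to be bounded or separated. On the same designs, sparse regression remains hard. This identifies the order of the largest gain for fixed $d$, and its exact constant for $k=p$ (Corollary~\ref{cor:sharp}).
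\end{enumerate}
The third result concerns \eqref{eq:ds} and its possible replacements.
\begin{enumerate}\setcounter{enumi}{2}
\item Consider any real design of rank $r$ and any convex penalty that is invariant under signed permutations, even one chosen after seeing the data. For $k\ge2$, we show that the estimator either fails to be consistent for strong signals, or has worst-case risk at least $c\sigma^2\min\{r,k\log(ep/k)\}$ already over $\Sc_{k,1}$ (Theorem~\ref{thm:convex}). Best subset selection achieves this rate over all $k$-sparse vectors. For $k=p$, the risk is at least half that of ordinary least squares.
\end{enumerate}
Earlier work and the origins of our techniques are discussed at the ends of Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:convex}. The appendices contain the proofs of the technical lemmas.

\paragraph{Notations.}
Logarithms without a subscript are natural, and $c,C$ are positive absolute constants whose values may change. The columns of $X$ are $x_1,\dots,x_p$, and its rank is $r$. We always assume $X\neq0$. We write $[p]=\{1,\dots,p\}$, $\supp(v)$ for the support of $v$, and $\card(v)$ for the size of the support. The orthogonal projection onto a subspace $L$ is $\Pi_L$, and $\dist$ is Euclidean distance. The Gaussian width of $T\subset\reals^p$ is $\omega(T)=\E\sup_{v\in T}\ip gv$ with $g\sim\mathcal N(0,I_p)$.

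\section{Motivation: The Gain from Aggregating Rare Features}\label{sec:setup}

\subsection{The Prior and the Designs}
Let $\bar\beta_1\ge\dots\ge\bar\beta_p$ be the absolute values of the entries of $\beta$. For $1\le d\le k\le p$, the model of \citep{jalali2019new} is
\[
\Sc_{k,d}=\bigl\{\beta\in\reals^p:~\card(\beta)\le k,~\abs{\{\bar\beta_1,\dots,\bar\beta_k\}}\le d\bigr\}.
\]
These sets increase with $d$, and $\Sc_{k,k}$ is the set of all $k$-sparse vectors. Put
\[
H=\log\Bigl(\binom pk(2d)^k\Bigr),\qquad h=\frac Hk .
\]
Choosing $k$ coordinates, and giving each a sign and one of $d$ labels, shows that $\Sc_{k,d}$ is a union of at most $e^H$ subspaces. Each of them has dimension at most $d$ and is supported on $k$ coordinates. The inequalities $(p/k)^k\le\binom pk\le(ep/k)^k$ give
\begin{align}\label{eq:h}
\log2\le h\le\log(2epd/k),\qquad p\le ke^h/2 .
\end{align}

\begin{definition}[Rare designs]
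A matrix $X$ is \emph{$m$-rare} if its entries are integers and $\norm{x_j}_2^2\le m$ for all $j\in[p]$. It is \emph{identifiable} if $\beta\mapsto X\beta$ is injective on $\Sc_{k,d}$.
\end{definition}
A binary design is $m$-rare exactly when each feature occurs in at most $m$ samples. The number of samples and the correlations between features are unrestricted. Identifiability holds, for example, if every set of at most $2k$ columns is linearly independent, so it allows $n\ll p$.

We study the normalized minimax prediction risk and the \emph{gain from aggregation},
\[
\Rc_{k,d}(X)=\inf_{\hbeta}\sup_{\beta^\star\in\Sc_{k,d}}\frac1{\sigma^2}\E\norm{X(\hbeta-\beta^\star)}_2^2,
\qquad
\Gamma_{k,d}(X)=\frac{\Rc_{k,k}(X)}{\Rc_{k,d}(X)} .
\]
The infimum is over all estimators, which may use $X$, $\sigma$, $k$ and $d$. Since $\Sc_{k,d}$ is a cone, neither quantity depends on $\sigma$, and \emph{we set $\sigma=1$ from now on}.

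\subsection{The Benchmark}
For $k=p$, ordinary least squares is minimax over $\Sc_{p,p}=\reals^p$, and $\Rc_{p,p}(X)=r$. For general $k$ we use the following standard estimate; compare \citep{raskutti2011minimax,rigollet2011exponential}.

\begin{lemma}\label{lem:ls}
Let $\Theta$ be a union of at most $N$ subspaces of dimension at most $q$. Let $\beta^\star\in\Theta$, and let $\tbeta$ minimize $\norm{y-X\beta}_2$ over $\Theta$. Then $\norm{X(\tbeta-\beta^\star)}_2\le2Z$ for a random variable $Z\ge0$ with $\E Z^2\le r$ and $\E e^{Z^2/4}\le2^{(q+1)/2}N$.
\end{lemma}
\begin{proof}
Let $Z$ be the largest value of $\norm{\Pi_{X(U+\reals\beta^\star)}\epsilon}_2$ over the subspaces $U$. With $v=\tbeta-\beta^\star$, optimality gives $\norm{Xv}_2^2\le2\ip\epsilon{Xv}\le2Z\norm{Xv}_2$. All the spaces $X(U+\reals\beta^\star)$ lie in the range of $X$ and have dimension at most $q+1$. The two moment bounds follow, since $\E e^{\chi^2_j/4}=2^{j/2}$.
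\end{proof}

By Jensen's inequality, best subset selection (the case $\Theta=\Sc_{k,k}$) shows that every design satisfies
\begin{align}\label{eq:bss}
\Rc_{k,k}(X)\le32\min\{r,\,k\log(ep/k)\}.
\end{align}

\section{A Lower Bound for Every Rare Design}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $X$ be $m$-rare and identifiable. For every $\eta\in(0,1)$,
\begin{align}\label{eq:lower}
\Rc_{k,d}(X)\ge\frac{2(1-\eta)H}{\log(64d^2m/\eta^2)} .
\end{align}
If $X$ is only assumed to be $m$-rare, then \eqref{eq:lower} holds with $H$ replaced by $\log(\binom r{k'}(2d)^{k'})$, where $k'=\min\{k,r\}$.
\end{theorem}

The proof raises the amplitude of a random signal. At amplitudes well below $\sqrt{h/(d^2m)}$ the data carry little information, because the columns are short. At amplitudes well above $\sqrt h$ they carry almost all of it, because rounding removes the noise. In between, the risk controls the speed at which information arrives.

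We use the identity of \citet{guo2005mutual}. Let $\mu$ be a random vector in $\reals^n$ with a finite second moment, independent of $\epsilon\sim\mathcal N(0,I_n)$, and let $I(t)$ be the mutual information between $\mu$ and $y_t=\sqrt t\mu+\epsilon$. Then
\begin{align}\label{eq:immse}
I(t)=\frac12\int_0^t{\sf mmse}(s)\,ds,\qquad{\sf mmse}(s)=\E\norm{\mu-\E[\mu\mid y_s]}_2^2 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\xi$ be uniform on the $e^H$ vectors in $\{0,\pm1,\dots,\pm d\}^p$ with exactly $k$ nonzero entries, and put $\mu=X\xi$. By identifiability, the Shannon entropy of $\mu$ is $\Ent(\mu)=H$. The signs of $\xi$ are independent and symmetric, so ${\sf mmse}(s)\le\E\norm\mu_2^2\le kd^2m$. Moreover $\sqrt s\,\xi\in\Sc_{k,d}$, and a Bayes risk is at most the minimax risk, so $s\cdot{\sf mmse}(s)\le\Rc_{k,d}(X)$. Set
\[
t_0=\frac{\eta h}{d^2m},\qquad t_1=16\bigl(h+\log(8/\eta)\bigr).
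\]
Using the first bound on $[0,t_0]$ and the second on $[t_0,t_1]$ in \eqref{eq:immse}, we get
\begin{align}\label{eq:I-up}
I(t_1)\le\frac{\eta H}2+\frac{\Rc_{k,d}(X)}2\log\frac{t_1}{t_0}.
\end{align}

Next, choose a set $T$ of $r\le p$ rows that span the row space of $X$, so that $\mu_T$ determines $\mu$. Let $\zeta_i$ be the integer nearest to $\epsilon_i/\sqrt{t_1}$. Since $\mu_i$ is an integer, rounding $(y_{t_1})_i/\sqrt{t_1}$ gives $\mu_i+\zeta_i$. Hence $\mu$ is a function of $y_{t_1}$ and $\zeta_T$, and $\Ent(\mu\mid y_{t_1})\le p\Ent(\zeta_1)$. For $j\ne0$ we have $\Prob(\zeta_1=j)\le e^{-t_1(2\abs j-1)^2/8}$. Jensen's inequality and $t_1\ge16$ give
\[
\Ent(\zeta_1)\le2\log\sum_j\sqrt{\Prob(\zeta_1=j)}\le4\sum_{j\ge1}e^{-t_1(2j-1)^2/16}\le5e^{-t_1/16}.
\]
By \eqref{eq:h}, $5p\le4He^h$. Therefore $\Ent(\mu\mid y_{t_1})\le\eta H/2$, that is, $I(t_1)\ge(1-\eta/2)H$. Finally, $h\ge\log2$ implies
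\[
\frac{t_1}{t_0}\le\frac{16d^2m}\eta\bigl(4+\log_2(1/\eta)\bigr)\le\frac{64d^2m}{\eta^2},
\]
and \eqref{eq:lower} follows from \eqref{eq:I-up}.

For the second statement, run the same argument on $r$ linearly independent columns, with $(r,k')$ in place of $(p,k)$; the inequality $d\le k$ was not used. If $k>r$, also fix $k-r$ other coordinates of $\xi$ at $1$, so that $\xi\in\Sc_{k,d}$. This shifts $\mu$ by a constant vector, which changes neither $I$ nor ${\sf mmse}$.
\end{proof}

\begin{corollary}\label{cor:gain}
Let $1\le d\le k\le p$ and let $X$ be $m$-rare. If $X$ is identifiable, then $\Gamma_{k,d}(X)\le C\log(2m)$. In all cases, $\Gamma_{k,d}(X)\le C\log(2m)\log(ep/k)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} to $\Sc_{k,1}\subseteq\Sc_{k,d}$ with $\eta=1/2$. It gives $\Rc_{k,d}(X)\ge k\log(2p/k)/\log(256m)$ in the first case, and $\Rc_{k,d}(X)\ge\min\{k,r\}\log2/\log(256m)$ in the second. Compare with \eqref{eq:bss}.
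\end{proof}

\subsection{Existing Approaches}
The fixed-design lower bounds of \citep{raskutti2011minimax,rigollet2011exponential,bellec2018slope} use a packing of sparse vectors at a single amplitude. They give $k\log(ep/k)$ times the ratio of a lower to an upper sparse eigenvalue of $X^\sT X$. This ratio is already $1/m$ for binary features with disjoint supports whose frequencies range from $1$ to $m$, and correlations can make it much smaller. Theorem~\ref{thm:lower} replaces it by order $1/\log(2m)$ on every identifiable $m$-rare design. \citet{verzelen2012minimax} studies the prediction risk on the least favorable designs, whereas our question is about the most favorable ones. Recent upper bounds for estimators that cluster coefficients exactly appear in \citep{behdin2026modeling}.

For $k=p=m$ and $d=1$, the leading term of \eqref{eq:lower} is $2p/\log_2p$. This is also the number of non-adaptive weighings needed to find the counterfeits among $p$ coins \citep{erdos1963two,lindstrom1965combinatorial,cantor1966determination}, and the entropy argument of Erd\H{o}s and R\'enyi is an ancestor of our proof. Their bound counts the rows of a noiseless design. Here the number of rows is free, and the quantity being bounded is the risk.

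\section{A Binary Design that Attains the Bound}\label{sec:upper}
In this section $p$, $k$ and $d$ are functions of $m$ such that
\begin{align}\label{eq:regime}
m\to\infty,\qquad m\le k\le p,\qquad d=m^{o(1)},\qquad\log(ep/k)=m^{o(1)}.
\end{align}
For fixed $d$ this includes $m=p^{a}$ and $k=p^{a'}$ for any $0<a\le a'\le1$. When $k$ is proportional to $p$, it allows $p$ to be arbitrarily large compared with $m$.

\begin{theorem}[Matching Construction]\label{thm:upper}
Under \eqref{eq:regime}, for all large $m$ there is a binary matrix $X$ of full column rank, with at most $m$ ones in each column, such that
\[
\Rc_{k,d}(X)\le(2+o(1))\frac H{\log m}
\qquad\text{and}\qquad
\Rc_{k,k}(X)\ge\frac c{d^2}\,k\log(ep/k).
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Under \eqref{eq:regime}, with $X$ ranging over the identifiable $m$-rare designs,
\[
\inf_X\Rc_{k,d}(X)=(2+o(1))\frac{\log\bigl(\binom pk(2d)^k\bigr)}{\log m}.
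\]
If $d$ is fixed, then $\sup_X\Gamma_{k,d}(X)$ is of order $\log m$. If $k=p$, then
\[
\sup_X\Gamma_{p,d}(X)=(1+o(1))\frac{\log m}{2\log(2d)},
\]
and this remains true when $X$ ranges over all $m$-rare designs.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} for $\eta=1/\log m$ with Corollary~\ref{cor:gain} and Theorem~\ref{thm:upper}. For $k=p$, use $\Rc_{p,p}(X)=r$ and the second statement of Theorem~\ref{thm:lower}, in which $H$ becomes $r\log(2d)$.
\end{proof}

\subsection{The Construction}\label{sec:construction}
The design is
\begin{align}\label{eq:design}
X=\begin{bmatrix}A\\ I_p\end{bmatrix},\qquad A\in\{0,1\}^{n_1\times p},
\end{align}
with $n_1$ slightly larger than $2H/\log m$. Leaving the first $n_1$ observations unprocessed costs $n_1$ in risk. We will choose $A$ so that these observations leave very little uncertainty about a doubly-sparse vector. The remaining $p$ means can then be estimated at negligible cost.

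To keep the sparse problem hard, $A$ must also annihilate many sparse vectors. We therefore assemble its rows from those of a small matrix that has a kernel, but is bounded below on vectors with few values. Let $D=(2d+1)^2$ and $b=2D+2$.

\begin{lemma}\label{lem:gadget}
There is a singular matrix $G_0\in\{0,1\}^{b\times b}$ such that $\norm v_1\le b^2\norm{G_0v}_1$ for every $v\in\reals^b$ whose entries take at most $D$ values.
\end{lemma}

Split $[p]$ into $\lfloor p/b\rfloor$ blocks of size $b$ and at most one shorter block. Let $G$ be the block diagonal matrix that equals $G_0$ on each full block. On the shorter block it is the identity, padded with zero rows so that every block has $b$ rows. Then
\begin{align}\label{eq:G-up}
\norm{Gv}_1\le b\norm v_1,\qquad\norm{Gv}_2\le b\norm v_2,\qquad\card(Gv)\le b\card(v).
\end{align}
The entries of a difference of two members of $\Sc_{k,d}$ take at most $D$ values, so Lemma~\ref{lem:gadget} gives
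\begin{align}\label{eq:G-low}
\norm{\beta-\beta'}_1\le b^2\norm{G(\beta-\beta')}_1\qquad\text{for all }\beta,\beta'\in\Sc_{k,d}.
\end{align}

Fix $\eta\in(0,1)$ and set
\begin{align}\label{eq:params}
n_1=\Bigl\lceil\frac{2(1+\eta)H}{\log m}\Bigr\rceil,\quad
\theta=\frac m{4H},\quad
\rho=8\sqrt H,\quad
\ell=\Bigl\lceil\frac6\eta\Bigr\rceil,\quad
\gamma=\frac\eta{28},\quad
\delta=m^{-\gamma}.
\end{align}
By \eqref{eq:h} and \eqref{eq:regime}, we have $\theta\le1/2$, $b=m^{o(1)}$ and $h=m^{o(1)}$. The numbers $\ell$ and $\gamma$ do not depend on $m$. All $o(\cdot)$ terms below depend only on $\eta$ and on the sequence $(p,k,d)$.

We draw $A$ as follows, independently for each row and each block. With probability $1-\theta$ the row vanishes on the block. With probability $\theta$ the block is \emph{active}, and the row equals a uniformly chosen one of the $b$ rows of $G$ on that block.

\subsection{The Local Geometry of the Model}
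For $\beta\in\Sc_{k,d}$, the models that are close to $\beta$ in prediction form the compact set
\[
\Dc(\beta)=\bigl\{\beta'-\beta:~\beta'\in\Sc_{k,d},~\norm{X(\beta'-\beta)}_2\le2\rho\bigr\}.
\]
Each $v\in\Dc(\beta)$ has $\card(v)\le2k$, $\norm v_2\le2\rho$ and $\norm{Av}_2\le2\rho$. A union bound over pairs of models would show that $\Dc(\beta)$ is small, but it needs twice as many rows as we have. We allow $\Dc(\beta)$ to extend in a few directions, and exclude only many independent directions.

\begin{definition}\label{def:spread}
A tuple $(v_1,\dots,v_\ell)$ of vectors in $\reals^p$ is \emph{$\delta$-spread} if $\norm{G\sum_j\alpha_jv_j}_1\ge\delta k\norm\alpha_1$ for all $\alpha\in\reals^\ell$.
\end{definition}

\begin{lemma}\label{lem:small-ball}
Let $(v_1,\dots,v_\ell)$ be a fixed $(\delta/2)$-spread tuple with $\card(v_j)\le2k$ and $\norm{v_j}_2\le2\rho$ for all $j$. Then, uniformly over such tuples,
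\[
\Prob\Bigl(\max_j\norm{Av_j}_2\le3\rho\Bigr)\le e^{-(\ell+3)H+o(H)}.
\]
\end{lemma}

\begin{lemma}\label{lem:width}
For all large $m$, the following holds for every $A$ and every $\beta\in\Sc_{k,d}$. If no tuple of members of $\Dc(\beta)$ is $\delta$-spread, then $\omega(\Dc(\beta))\le km^{-\gamma/3}$.
\end{lemma}

Lemmas~\ref{lem:gadget}, \ref{lem:small-ball} and \ref{lem:width} are proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:design}
For all large $m$, there is a realization of $A$ with at most $m-1$ ones in each column such that $\omega(\Dc(\beta))\le km^{-\gamma/3}$ for every $\beta\in\Sc_{k,d}$.
\end{proposition}
\begin{proof}
Write $\Sc_{k,d}$ as a union of at most $e^H$ subspaces $U_i$, as in Section~\ref{sec:setup}. For each pair $(i,i')$, fix a Euclidean $H^{-2}$-net inside the ball of radius $2\rho$ of $U_i+U_{i'}$, with at most $(1+4\rho H^2)^{2d}$ points. This number is $e^{o(H)}$, since $d=m^{o(1)}$ and $m\le H/\log2$. Every vector in $U_i+U_{i'}$ has at most $2k$ nonzero entries.

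Suppose that $\beta\in U_{i_0}$ and that $v_1,\dots,v_\ell\in\Dc(\beta)$ form a $\delta$-spread tuple. Each $v_j$ lies in some $U_{i_0}+U_{i_j}$. Let $v_j'$ be a nearest point of the corresponding net. For large $m$ we have $\norm{v_j-v_j'}_1\le\sqrt{2k}H^{-2}\le1/H$, and therefore
\[
\norm{A(v_j-v_j')}_2\le\sqrt{n_1}/H\le\rho,\qquad\norm{G(v_j-v_j')}_1\le b/H\le\delta k/2 .
\]
So $(v_1',\dots,v_\ell')$ is $(\delta/2)$-spread and $\max_j\norm{Av_j'}_2\le3\rho$. There are at most $e^{(\ell+1)H+o(H)}$ choices of $i_0,\dots,i_\ell$ and of the net points. By Lemma~\ref{lem:small-ball}, the probability that some $\Dc(\beta)$ contains a $\delta$-spread tuple is at most $e^{-2H+o(H)}$.

A given block is active in $m$ or more rows with probability at most $(en_1\theta/m)^m=(en_1/(4H))^m$, which is at most $e^{-m}$ for large $m$. These events are independent across blocks. By \eqref{eq:h}, all column sums of $A$ are therefore at most $m-1$ with probability at least
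\[
(1-e^{-m})^p\ge\exp(-2pe^{-m})\ge\exp(-ke^{h-m})=e^{-o(H)}.
\]
This exceeds $e^{-2H+o(H)}$. Hence some realization has both small column sums and no spread tuple, and Lemma~\ref{lem:width} applies to it.
\end{proof}

\subsection{The Estimator and its Risk}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A$ from Proposition~\ref{prop:design}. The matrix $X$ in \eqref{eq:design} is binary, has full column rank, and has at most $m$ ones per column. Split $y=(y^{(1)},y^{(2)})$ and $\epsilon=(\epsilon^{(1)},\epsilon^{(2)})$ accordingly. We estimate in three steps:
\begin{itemize}
\item[(i)] let $\tbeta$ minimize $\norm{y-X\beta}_2$ over $\Sc_{k,d}$;
\item[(ii)] let $\check\beta$ minimize $\norm{y^{(2)}-\beta}_2$ over the vectors $\beta\in\Sc_{k,d}$ with $\norm{X(\beta-\tbeta)}_2\le\rho$;
\item[(iii)] let $X\hbeta$ be the orthogonal projection of $(y^{(1)},\check\beta)$ onto the range of $X$.
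\end{itemize}
Projection does not increase the distance to $X\beta^\star$, so $\E\norm{X(\hbeta-\beta^\star)}_2^2\le n_1+\E\norm{\check\beta-\beta^\star}_2^2$.

Let $Z$ be given by Lemma~\ref{lem:ls}, so that $\E e^{Z^2/4}\le2^{(d+1)/2}e^H\le e^{2H}$. If $2Z\le\rho$, then $\beta^\star$ is feasible in step (ii), and $\check\beta-\beta^\star\in\Dc(\beta^\star)$. Optimality then gives
\[
\norm{\check\beta-\beta^\star}_2^2\le2\ip{\epsilon^{(2)}}{\check\beta-\beta^\star}\le2\sup_{v\in\Dc(\beta^\star)}\ip{\epsilon^{(2)}}v .
\]
The supremum is always nonnegative because $0\in\Dc(\beta^\star)$. If instead $2Z>\rho$, that is, $Z^2>16H$, then $\norm{\check\beta-\beta^\star}_2\le\norm{X(\check\beta-\beta^\star)}_2\le\rho+2Z\le4Z$. On this event $Z^2\le8e^{Z^2/8}\le8e^{-2H}e^{Z^2/4}$, so it contributes at most $128$ to the expectation. Altogether, for every $\beta^\star\in\Sc_{k,d}$,
\[
\E\norm{X(\hbeta-\beta^\star)}_2^2\le n_1+2km^{-\gamma/3}+128=(2+2\eta+o(1))\frac H{\log m}.
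\]
Letting $\eta$ tend to zero sufficiently slowly with $m$ proves the first claim.

For the second claim, place a unit vector from the kernel of $G_0$ on each full block. This gives $p_0=\lfloor p/b\rfloor$ orthonormal vectors in the kernel of $A$. Any combination of $k_0=\lfloor k/b\rfloor$ of them is $k$-sparse. On these combinations, the prediction problem is that of estimating a $k_0$-sparse mean in $\reals^{p_0}$ under standard Gaussian noise. Its minimax risk is at least $ck_0\log(ep_0/k_0)$ \citep{birge2001gaussian}. For large $m$ we have $k_0\ge k/(2b)$ and $p_0/k_0\ge\max\{1,p/(2k)\}$. Since $b\le20d^2$, the claim follows.
\end{proof}

\subsection{Existing Approaches}
The weighing matrices of \citep{lindstrom1965combinatorial,cantor1966determination} recover vectors over a known two-letter alphabet from exact measurements. Regression with known binary coefficient values and a Gaussian design is studied in \citep{gamarnik2017high}. Theorem~\ref{thm:upper} has to handle all real alphabets at all noise levels with one sparse matrix. Passing from pairs to independent tuples in the union bound is an idea of \citet{zyablov1981list} for list decoding of linear codes, and Definition~\ref{def:spread} is a quantitative version of linear independence for that purpose. The proof of Lemma~\ref{lem:small-ball} uses the Fourier approach to small-ball probabilities, as in \citep{halasz1977estimates}.

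\section{A Lower Bound for Symmetric Convex Regularization}\label{sec:convex}
We return to \eqref{eq:ds}, and now allow $X$ to be any nonzero real matrix. A \emph{symmetric penalty} is a proper convex function $f:\reals^p\to\reals\cup\{+\infty\}$ that is invariant under permutations and sign changes of the coordinates. We consider
\begin{align}\label{eq:pen}
\hbeta\in\Argmin_\beta~\frac12\norm{y-X\beta}_2^2+f(\beta).
\end{align}
This covers all doubly-sparse norms, the Lasso, the elastic net and the ordered weighted $\ell_1$ norms, in penalized or constrained form. Let $\mathcal V_k\subset\Sc_{k,1}$ be the set of vectors in $\{0,\pm1\}^p$ with exactly $k$ nonzero entries.

\begin{theorem}[Convex Barrier]\label{thm:convex}
Let $2\le k\le p$. For every $X$, there are $v\in\mathcal V_k$ and a nonnegative integrable function $W$ of the noise with
\begin{align}\label{eq:W}
\E W(\epsilon)\ge\max\Bigl\{\frac12\min\{r,k\},~c\min\{r,k\log(ep/k)\}\Bigr\}
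\end{align}
and the following property. For every $a>0$, every $\epsilon$ and every symmetric penalty, each solution of \eqref{eq:pen} with $y=aXv+\epsilon$ satisfies
\[
\norm{\hbeta-av}_\infty\ge a/2\qquad\text{or}\qquad\norm{X(\hbeta-av)}_2^2\ge W(\epsilon).
\]
\end{theorem}

The conclusion holds for all penalties at once, so the penalty may depend on the data. We call an estimator \emph{symmetric convex} if, for each $y$, it solves \eqref{eq:pen} for some symmetric penalty. We call it \emph{consistent for strong signals} if, for each $v\in\mathcal V_k$, we have $\hbeta/a\to v$ in probability under $\beta^\star=av$ as $a\to\infty$. This follows from any estimation error bound that does not grow with the amplitude, such as the one in \citep[Theorem~5.1]{jalali2019new}.

\begin{corollary}\label{cor:convex}
Let $k\ge2$ and let $\hbeta$ be symmetric convex. Suppose that $X$ has full column rank or that $\hbeta$ is consistent for strong signals. Then $\sup_{\beta^\star\in\Sc_{k,1}}\E\norm{X(\hbeta-\beta^\star)}_2^2$ is at least the right-hand side of \eqref{eq:W}. In particular, it is at least $c\,\Rc_{k,k}(X)$, and for $k=p$ it is at least $\frac12\Rc_{p,p}(X)$.
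\end{corollary}
\begin{proof}
Take $\beta^\star=av$ and let $a\to\infty$. In the first case the loss is at least $\min\{W,a^2\sigma_{\min}^2(X)/4\}$, where $\sigma_{\min}(X)>0$ is the least singular value. In the second it is at least $W$ on an event whose probability tends to one. In both cases the limit inferior of the risk is at least $\E W$. The last sentence follows from \eqref{eq:bss} and $\Rc_{p,p}(X)=r$.
\end{proof}

Thus, whatever gain $\Gamma_{k,d}(X)$ a design offers, these estimators miss all but a constant factor of it. On the designs of Theorem~\ref{thm:upper} with $d$ fixed, every symmetric convex estimator exceeds the minimax risk by a factor of order at least $\log m$.

\subsection{Two Facts about Cones}
For a polyhedral cone $\Cc$ in a Euclidean space $E$, let $\nu(\Cc)=\E\dist^2(g,\Cc)$, where $g$ is standard Gaussian in $E$. This is the statistical dimension of the polar cone. The next two lemmas are proved in Appendix~\ref{app:convex}.

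\begin{lemma}\label{lem:orthant}
Let $x_j$, $j\in J$, be linearly independent. The average over $s\in\{\pm1\}^J$ of
$\nu\bigl(\{u\in\reals^n:s_j\ip{x_j}u\ge0\text{ for all }j\in J\}\bigr)$ equals $\abs J/2$.
\end{lemma}

\begin{lemma}\label{lem:crofton}
Let $\Cc\subseteq E$ be a polyhedral cone, and let $L$ be a uniformly random $t$-dimensional subspace of $E$, where $1\le t\le\dim E$. Then $\Prob(L\cap\Cc=\{0\})\le2\cdot40^{-t}e^{800\nu(\Cc)}$.
\end{lemma}

\subsection{Reduction to a Packing Argument}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $v\in\mathcal V_k$, define the polyhedral cone
\[
\Cc(v)=\Bigl\{u\in\reals^n:~v_i\ip{x_i}u\ge\max_{j\notin\supp(v)}\abs{\ip{x_j}u}\text{ for all }i\in\supp(v)\Bigr\},
\]
where an empty maximum is zero.

\emph{Step 1: the residual lies in $\Cc(v)$.}
The vector $z=X^\sT(y-X\hbeta)$ is a subgradient of $f$ at $\hbeta$. Hence $\ip z{Q\hbeta}\le\ip z\hbeta$ for every signed permutation matrix $Q$. Changing one sign gives $z_i\hbeta_i\ge0$. Exchanging two coordinates, with signs matched to those of $z$, then gives $(\abs{z_i}-\abs{z_j})(\abs{\hbeta_i}-\abs{\hbeta_j})\ge0$.

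Suppose that $\norm{\hbeta-av}_\infty<a/2$. Then $v_i\hbeta_i>a/2$ on the support of $v$, and $\abs{\hbeta_j}<a/2$ off it. The two inequalities above imply $y-X\hbeta\in\Cc(v)$. Since $y-X\hbeta=\epsilon-X(\hbeta-av)$, the alternative in the theorem holds with $W(\epsilon)=\dist^2(\epsilon,\Cc(v))$. It remains to bound $\max_v\nu(\Cc(v))$ from below.

\emph{Step 2: the cost of the signs.}
Let $J$ index $\min\{r,k\}$ linearly independent columns. By Lemma~\ref{lem:orthant}, some $s\in\{\pm1\}^J$ gives a cone with $\nu\ge\abs J/2$. If $v\in\mathcal V_k$ extends $s$, then $\Cc(v)$ is contained in that cone, so $\nu(\Cc(v))\ge\frac12\min\{r,k\}$. This proves all of \eqref{eq:W} when $p<10^4k$.

\emph{Step 3: the cost of the support.}
Suppose that $p\ge10^4k$. Choose $J\subset[p]$ of size $p-k$ such that $E={\rm span}\{x_j:j\in J\}$ has dimension $\min\{r,p-k\}\ge r/2$. Put
\[
q=\lfloor k/2\rfloor,\qquad M=\lceil p/k\rceil,\qquad t=\min\Bigl\{\dim E,~\Bigl\lfloor\frac q4\log_{10}M\Bigr\rfloor\Bigr\}.
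\]
Then $t\ge1$ and $t\ge c\min\{r,k\log(ep/k)\}$. For $s\in\{0,\pm1\}^p$ supported in $J$, let
\[
\Cc_s=\Bigl\{u\in E:~s_i\ip{x_i}u\ge\max_{j\in J\setminus\supp(s)}\abs{\ip{x_j}u}\text{ for all }i\in\supp(s)\Bigr\}.
\]
Since $qM\le(p+k)/2\le\abs J$, we can fix $q$ disjoint groups of size $M$ in $J$. Let $w$ be the indicator vector of one uniformly chosen element from each group, with independent choices. Let $w'$ be an independent copy, and put $s=w-w'$. Then $s\in\{0,\pm1\}^p$ and $\card(s)\le k$. If $\card(s)<q$, then $w$ and $w'$ agree on more than $q/2$ groups. Hence
\begin{align}\label{eq:agree}
\Prob(\card(s)<q)\le2^qM^{-q/2}\le M^{-q/4}\le10^{-t}\le\tfrac12\,5^{-t}.
\end{align}

Fix a $t$-dimensional subspace $L\subseteq E$. Let $N(u)$ be the sum of the $q$ largest numbers among $\abs{\ip{x_j}u}$, $j\in J$. This is a norm on $L$, and we write $N^\star$ for its dual norm on $L$. The points $\Pi_LXw$ and $\Pi_LXw'$ lie in the unit ball of $N^\star$. By the usual volume bound, this ball is covered by at most $5^t$ open $N^\star$-balls of radius $1/2$. Turn the cover into a partition. Two independent, identically distributed points fall in the same part with probability at least $5^{-t}$, so
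\begin{align}\label{eq:collide}
\Prob\bigl(N^\star(\Pi_LXs)<1\bigr)\ge5^{-t}.
\end{align}
On the other hand, if $\card(s)\ge q$ and $L\cap\Cc_s$ contains some $u\ne0$, then
\[
\ip{\Pi_LXs}u=\sum_{i\in\supp(s)}\abs{\ip{x_i}u}\ge N(u)>0,
\]
which forces $N^\star(\Pi_LXs)\ge1$. By \eqref{eq:agree} and \eqref{eq:collide}, we conclude that $L\cap\Cc_s=\{0\}$ with probability at least $\frac125^{-t}$ over $s$.

This holds for every $L$. Averaging over a uniformly random $L$, we find a fixed $s$ for which $\Prob_L(L\cap\Cc_s=\{0\})\ge\frac125^{-t}$. Lemma~\ref{lem:crofton} gives $e^{800\nu(\Cc_s)}\ge8^t/4\ge2^t$. Extend $s$ to $v\in\mathcal V_k$ by adding ones outside $J$. Then $\Pi_E\Cc(v)\subseteq\Cc_s$, and therefore $\nu(\Cc(v))\ge\nu(\Cc_s)\ge t\log2/800$.
\end{proof}

\begin{remark}\label{rem:half}
The constant $\frac12$ in Theorem~\ref{thm:convex} cannot be increased. For $X=I_p$ and $k=p$, projection onto the cube $[-a,a]^p$ has risk at most $p/2$ at every $av$ with $v\in\mathcal V_p$. Note also that the bound $\frac12\min\{r,k\}$ uses only the inequalities $z_i\hbeta_i\ge0$. It therefore holds for all convex penalties that are invariant under sign changes, including those that weight each feature by its frequency.
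\end{remark}

\subsection{Existing Approaches}
Barriers for whole classes of convex penalties are known in proportional asymptotics, for Gaussian designs \citep{celentano2022fundamental} and for right-rotationally invariant designs \citep{tan2026spectral}. \citet{zhang2017optimal} construct particular designs that are bad for separable penalties. The closest result for arbitrary fixed designs is that of \citet{bellec2018noise}. He bounds the prediction error from below by two quantities that depend on the design and on the penalty, one of which is also obtained in the limit of strong signals. The bound \eqref{eq:W} does not depend on the penalty, and it depends on the design only through its rank.

The link between the risk at low noise and the distance of a Gaussian vector to a cone is familiar from denoising \citep{oymak2016sharp}. The pigeonhole argument in Step~3 adapts the volume arguments that limit the neighborliness of centrally symmetric polytopes \citep{linial2006neighborly} and bound the Gelfand widths of $\ell_1$ balls \citep{foucart2010gelfand}. Those arguments bound a dimension. We turn them into a bound on a statistical dimension by applying them inside a random subspace, where the tail estimate of \citet{mccoy2014steiner} is strong enough to make use of an exponentially small probability. Lemma~\ref{lem:orthant} is a special case of a formula of \citet{klivans2011projection}.

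\section{Discussions}

\paragraph{The Value of Side Information.}
Take $k=p$ and an $m$-rare design of full column rank. Knowing the groups and signs lowers the risk from $p$ to at most $d$. Knowing only that they exist leaves a risk of at least $cp/\log(2m)$. A polynomial improvement of the worst-case risk therefore requires more than double sparsity, for example a tree as in \citep{yan2018rare} or a separation between the magnitudes.

\paragraph{The Comparison with the Lasso.}
Our results do not contradict the bounds of \citep{jalali2019new}, which grow with $\norm{\beta^\star}_{k\square d}$. The estimator \eqref{eq:ds} may also outperform the Lasso on designs where the Lasso is far from best subset selection. What Corollary~\ref{cor:convex} rules out is a bound, uniform over the amplitude, in which a small $d$ improves the order of the best subset rate.

\paragraph{What Remains Open.}
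Theorem~\ref{thm:lower} holds for all parameter values, but we have proved it sharp only under \eqref{eq:regime}. For $k<p$ we have not determined how the largest gain depends on a growing $d$. The estimator in Section~\ref{sec:upper} uses exhaustive search. Finally, on rank-deficient designs, Corollary~\ref{cor:convex} does not cover estimators that predict well while remaining inconsistent for strong signals.

\appendix

\section{Proofs: The Binary Design}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Name the $b=2D+2$ coordinates of $v$ as $\kappa,u_0,\dots,u_D,u_1',\dots,u_D'$. Let $G_0$ consist of one zero row and the $2D+1$ linear forms
\[
u_0,\qquad u_j+u_j',\qquad\kappa+u_{j-1}+u_j'\qquad(1\le j\le D).
\]
It annihilates the vector with $\kappa=1$, $u_j=j$ and $u_j'=-j$. Put $S=\norm{G_0v}_1$. Subtracting the last two forms for each $j$ gives
\[
\abs{u_0}+\sum_{j=1}^D\abs{u_j-u_{j-1}-\kappa}\le S .
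\]
If $v$ takes at most $D$ values, then $u_i=u_j$ for some $0\le i<j\le D$. Telescoping gives $(j-i)\abs\kappa\le S$, so $\abs\kappa\le S$. It follows that $\abs{u_j}\le(D+1)S$ and $\abs{u_j'}\le(D+2)S$ for all $j$. Thus $\norm v_\infty\le bS$, and $\norm v_1\le b^2S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small-ball}]
For $\alpha\in\reals^\ell$, write $v(\alpha)=\sum_j\alpha_jv_j$ and $u=Gv(\alpha)$. The assumptions and \eqref{eq:G-up} give
\[
\norm u_1\ge\tfrac12\delta k\norm\alpha_1,\qquad\norm u_2\le2b\rho\norm\alpha_1,\qquad\card(u)\le2b\ell k .
\]
Suppose that
\begin{align}\label{eq:alpha}
\norm\alpha_1\le\frac{\delta k}{16b^2\rho^2}=\frac\delta{1024\,b^2h}.
\end{align}
The entries of $u$ that exceed $1$ in absolute value contribute at most $\norm u_2^2\le\frac14\delta k\norm\alpha_1$ to $\norm u_1$. Applying the Cauchy--Schwarz inequality to the other entries,
\begin{align}\label{eq:mass}
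\sum_{i:\,\abs{u_i}\le1}u_i^2\ge\frac{(\delta k\norm\alpha_1/4)^2}{2b\ell k}\ge\frac{\delta^2k\norm\alpha_2^2}{32b\ell}.
\end{align}

Let $a$ be one row of $A$. The variable $\ip a{v(\alpha)}$ is a sum of independent terms, one for each block. Each term is zero with probability $1-\theta$, and otherwise it is uniform among the $b$ entries of $u$ in that block. Since $\theta\le1/2$,
\[
\abs{1-\theta+\theta e^{{\rm i}x}}=\sqrt{1-2\theta(1-\theta)(1-\cos x)}\le1-\frac\theta2(1-\cos x).
\]
Average this inequality within each block and multiply over the blocks. Using $1-\cos x\ge x^2/3$ for $\abs x\le1$ and \eqref{eq:mass}, we obtain under \eqref{eq:alpha}
\[
\bigl|\E e^{{\rm i}\ip a{v(\alpha)}}\bigr|\le\exp\Bigl(-\frac\theta{2b}\sum_i(1-\cos u_i)\Bigr)\le e^{-\Lambda\norm\alpha_2^2},
\qquad\Lambda=\frac{\theta k\delta^2}{192\,b^2\ell}.
\]
As $\theta k=m/(4h)$, we have $\Lambda=m^{1-2\gamma-o(1)}$.

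Now take $\alpha=\delta^2g$, with $g\sim\mathcal N(0,I_\ell)$ independent of $a$. Condition \eqref{eq:alpha} fails only if $\norm g_1>m^{\gamma-o(1)}$, which has probability at most $e^{-m^\gamma}$ for large $m$. Integrating in the two possible orders gives, for large $m$,
\[
\E\exp\Bigl(-\frac{\delta^4}2\sum_j\ip a{v_j}^2\Bigr)=\E_g\E_ae^{{\rm i}\ip a{v(\delta^2g)}}
\le(1+2\Lambda\delta^4)^{-\ell/2}+e^{-m^\gamma}\le m^{-(1-7\gamma)\ell/2}.
\]
The $n_1$ rows are independent, so Markov's inequality yields
\[
\Prob\Bigl(\sum_j\norm{Av_j}_2^2\le9\ell\rho^2\Bigr)\le e^{9\ell\delta^4\rho^2/2}\,m^{-(1-7\gamma)\ell n_1/2}\le e^{o(H)-(1-7\gamma)(1+\eta)\ell H}.
\]
By \eqref{eq:params}, $(1-7\gamma)(1+\eta)\ell\ge(1+\eta/2)\ell\ge\ell+3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Write $\Dc=\Dc(\beta)$ and $\Delta=2^\ell\delta k$. We first show that $G\Dc$ lies within $\ell_1$ distance $\Delta$ of a subspace of dimension less than $\ell$.

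Let $V_0=\{0\}$. For $j=1,\dots,\ell$, choose $u_j\in G\Dc$ at the largest $\ell_1$ distance $\Delta_j$ from $V_{j-1}$, and put $V_j=V_{j-1}+\reals u_j$. Then $\Delta_1\ge\dots\ge\Delta_\ell$. Suppose that $\Delta_\ell>\Delta$. The distance to $V_{j-1}$ is a seminorm that vanishes at $u_1,\dots,u_{j-1}$, equals $\Delta_j$ at $u_j$, and is at most $\Delta_j$ at the later vectors. Hence $u=\sum_i\alpha_iu_i$ satisfies
\[
\norm u_1\ge\Delta_j\Bigl(\abs{\alpha_j}-\sum_{i>j}\abs{\alpha_i}\Bigr)\qquad\text{for every }j .
\]
The sums $S_j=\sum_{i\ge j}\abs{\alpha_i}$ therefore obey $S_j\le2S_{j+1}+\norm u_1/\Delta$, with $S_{\ell+1}=0$. This gives $\norm\alpha_1\le2^\ell\norm u_1/\Delta=\norm u_1/(\delta k)$. So preimages of $u_1,\dots,u_\ell$ in $\Dc$ form a $\delta$-spread tuple, contrary to the assumption. Thus $\Delta_\ell\le\Delta$, and $V_{\ell-1}$ is the required subspace.

Let $\mathcal M\subseteq\Dc$ be a maximal set with $\norm{G(v-v')}_1>3\Delta$ for all distinct $v,v'\in\mathcal M$. Replace each $Gv$ by a nearest point of $V_{\ell-1}$. The new points are more than $\Delta$ apart, and by \eqref{eq:G-up} their $\ell_1$ norms are at most $2b\rho\sqrt{2k}+\Delta$. Comparing volumes in $V_{\ell-1}$ gives, for large $m$,
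\[
\abs{\mathcal M}\le\bigl(3+4b\rho\sqrt{2k}/\Delta\bigr)^\ell=m^{(\gamma+o(1))\ell}\le m^\ell .
\]

By maximality, each member of $\Dc$ is of the form $v+v'$ with $v\in\mathcal M$ and $\norm{Gv'}_1\le3\Delta$. The vector $v'$ is a difference of two members of $\Dc$, and hence of two members of $\Sc_{k,d}$. So $\norm{v'}_2\le4\rho$, and \eqref{eq:G-low} gives $\norm{v'}_1\le3b^2\Delta$. For every $\tau>0$ and $g\sim\mathcal N(0,I_p)$,
\[
\ip g{v'}\le\tau\norm{v'}_1+\norm{v'}_2\Bigl(\sum_i(\abs{g_i}-\tau)_+^2\Bigr)^{1/2},
\qquad\E(\abs{g_i}-\tau)_+^2\le e^{-\tau^2/2}.
\]
Together with the standard bound on the maximum of finitely many Gaussian variables, this yields
\[
\omega(\Dc)\le2\rho\sqrt{2\ell\log m}+3b^2\Delta\tau+4\rho\sqrt p\,e^{-\tau^2/4}.
\]
Take $\tau=m^{\gamma/2}$. The first term is $\sqrt k\,m^{o(1)}\le km^{-1/2+o(1)}$, because $k\ge m$. The second is $km^{-\gamma/2+o(1)}$. By \eqref{eq:h}, the third is at most $32k\sqrt h\,e^{h/2-m^\gamma/4}$, where $h=m^{o(1)}$. The sum is at most $km^{-\gamma/3}$ for large $m$.
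\end{proof}

\section{Proofs: Convex Regularization}\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:orthant}]
Denote the cone by $\mathcal K_s$, and let $g\sim\mathcal N(0,I_n)$. For $T\subseteq J$, let $g^T=\sum_{j\in T}\alpha_jx_j$ be the projection of $g$ onto the span of $\{x_j:j\in T\}$, and put $u=g-g^T$. Almost surely, $\alpha_j\ne0$ for $j\in T$ and $\ip{x_j}u\ne0$ for $j\in J\setminus T$. Define $s=s(T)$ by $s_j=-\sign(\alpha_j)$ on $T$, and by $s_j=\sign\ip{x_j}u$ on $J\setminus T$.

Then $u\in\mathcal K_s$, the vector $g^T$ lies in the polar cone, and the two are orthogonal. Hence $u$ is the projection of $g$ onto $\mathcal K_s$. In particular $s(T)$ determines $u$, and so it determines $T=\{j\in J:\ip{x_j}u=0\}$. The map $T\mapsto s(T)$ is therefore a bijection onto $\{\pm1\}^J$, and
\[
\sum_s\dist^2(g,\mathcal K_s)=\sum_{T\subseteq J}\norm{g^T}_2^2 .
\]
The right-hand side has expectation $\sum_T\abs T=2^{\abs J}\abs J/2$.
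\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crofton}]
Let $V$ be the codimension in $E$ of the face of $\Cc$ whose relative interior contains the projection of a standard Gaussian vector onto $\Cc$. Its law is given by the conic intrinsic volumes of the polar cone. By \citep[Proposition~4.3 and Theorem~4.8]{mccoy2014steiner}, $\E V=\nu(\Cc)$ and
\[
\E e^{\lambda V}\le\exp\Bigl(\frac{e^{2\lambda}-1}2\,\nu(\Cc)\Bigr)\qquad\text{for all }\lambda\in\reals .
\]
The choice $e^\lambda=40$ gives $\Prob(V\ge t)\le40^{-t}e^{800\nu(\Cc)}$. It remains to show that $\Prob(L\cap\Cc=\{0\})\le2\Prob(V\ge t)$.

If $\Cc$ is a subspace, then $V$ is its codimension, and $L\cap\Cc=\{0\}$ forces $V\ge t$. Otherwise we use the Crofton and Gauss--Bonnet formulas \citep[(2.10) and (4.4)]{amelunxen2017intrinsic}. The first states that
\[
\Prob(L\cap\Cc\ne\{0\})=2\,\Prob\bigl(V\in\{t-1,t-3,\dots\}\bigr),
\]
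and the second that $V$ is even with probability $1/2$. Hence $\Prob(L\cap\Cc=\{0\})=2\,\Prob(V\in\{t+1,t+3,\dots\})$, which is at most $2\Prob(V\ge t)$.
\end{proof}

\end{document}
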